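\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\uu}{\mathfrak{u}}
\newcommand{\UU}{\mathfrak{U}}
\newcommand{\one}{\mathbf{1}}

\title{Robust Constrained Markov Decision Processes with Uncertain Transitions: A One-State Exchange Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Varagapriya on constrained Markov decision processes whose transition probabilities range, state by state, over a set with polyhedral and second-order cone constraints. The theorem says that the robust problem over stationary policies is equivalent to a second-order cone program with bilinear constraints. We derive both directions from the entrywise inequality $(I-\alpha P)^{-1}\geq I$ for a stochastic matrix $P$, together with a Farkas lemma at a single state. The proof needs no change of variables, no Bellman operator and no fixed-point theorem. It also removes the positivity assumption on the initial distribution and shows that one group of variables can be deleted. A two-state example explains how the strict feasibility assumption must be read.
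\end{abstract}

\noindent\textbf{Keywords:} Constrained Markov decision process, Robust optimization, Rectangular uncertainty, Policy improvement, Farkas lemma

\section{Introduction}\label{sec:intro}

In a Markov decision process (MDP), a decision-maker repeatedly observes a state, selects an action and pays a cost, after which the state changes at random \cite{puterman}. A constrained MDP (CMDP) has several costs, one to be minimized and the others to be kept within budgets. When the transition probabilities are known, a discounted CMDP is a linear program \cite{altman}. When they are only estimated, it is natural to evaluate each cost in its worst case over an uncertainty set. The cost of a policy is in general not concave in the transition probabilities, so these inner maximization problems cannot simply be replaced by their duals.

For MDPs without budgets, robust dynamic programming was developed in \cite{iyengar,nilim} for uncertainty sets that are products over state-action pairs. It was extended in \cite{wkr} to products over states, called $s$-rectangular sets. In this theory, the worst-case value of a policy is the fixed point of a monotone contraction, the robust Bellman operator; see \cite{grandclement} for a recent account. That value also solves an optimization problem over Bellman inequalities (see \cite{iyengar,wkr} and Proposition~3.1 of \cite{derman}). Dualizing such inequalities state by state is an established technique, used for conic sets in \cite{wkr} and for polyhedral sets in \cite{cubuktepe,suilen}.

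For CMDPs, a bilinear reformulation under rank-one transition uncertainty was obtained in \cite{rankone}. Varagapriya \cite{source} then treated $s$-rectangular sets with polyhedral and second-order cone constraints. The main result, Theorem~1 of \cite{source}, reformulates the robust problem over stationary policies as a second-order cone programming (SOCP) problem with bilinear constraints. We reprove this theorem. The idea is to take the transition probabilities that maximize the cost summed over all starting states, and to exchange them at one state. The exchange cannot increase the sum, and by the Farkas lemma this fact is the required system of constraints. The argument compares with earlier work as follows.
\begin{itemize}
\item The proof in \cite{source} multiplies the uncertain parameters by occupation weights and bounds these weights from below by M-matrix theory. It then shows that the substitution is reversible and computes the Lagrangian dual of an SOCP problem that couples all the states. We need none of these steps. We never divide by an occupation weight, so the initial distribution can be arbitrary.
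\item Another proof can be assembled from robust dynamic programming. One defines the Bellman operator, proves that it is a contraction, applies Banach's theorem, and selects transition probabilities that realize the fixed point. A comparison inequality and statewise duality then finish the proof. We keep only these last two ingredients. The fixed-point theory is replaced by a second use of the identity behind the comparison inequality.
\item The tools themselves are classical. The exchange is Howard's policy improvement step \cite{howard}, applied to the adversary. The identity we use is a matrix form of the performance difference lemma \cite{kakade}, which has been applied to transition probabilities in, for example, \cite{wang}. Our contribution is the resulting short proof and the weakening of the hypotheses.
\end{itemize}

Section~\ref{sec:cmdp} fixes the notation, and Section~\ref{sec:robust} states and proves the theorem. Section~\ref{sec:machine} examines the hypotheses on two machine models, and Section~\ref{sec:conclusion} concludes. The appendices prove the Farkas lemma that we use and the second reformulation of \cite{source}.

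\section{Constrained Markov decision processes}\label{sec:cmdp}

We follow the notation of \cite{source}. Let $S$ be a finite set of states, $A(s)$ the finite nonempty set of actions at $s$, $\gamma$ a probability distribution on $S$, and $\alpha\in(0,1)$ a discount factor. Action $a$ at state $s$ incurs the costs $c(s,a)$ and $d^k(s,a)$, $k=1,\dots,K$, and leads to $s'$ with probability $p(s'|s,a)$. To treat all the costs together, we write $d^0=c$. Inequalities between vectors or matrices are entrywise, $e_s$ is the unit vector of state $s$, and $\one$ is the vector of ones.

A stationary policy $f$ assigns to each state $s$ a probability distribution $f(s,\cdot)$ on $A(s)$, and $F_S$ is the set of these policies. A policy $f$ determines cost vectors $d^k_f$ and a stochastic matrix $P_f$ by
\[
d^k_f(s)=\sum_{a\in A(s)}f(s,a)d^k(s,a),\qquad
P_f(s,s')=\sum_{a\in A(s)}f(s,a)p(s'|s,a).
\]
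Its $k$th expected discounted cost from the initial distribution $\gamma$ is $(1-\alpha)\gamma^T(I-\alpha P_f)^{-1}d^k_f$. The CMDP problem is to minimize this cost for $k=0$ while keeping it at most a given number $\xi_k$ for $k=1,\dots,K$.

\section{Robust CMDP problem}\label{sec:robust}

Now let $p(s'|s,a)=\bar p(s'|s,a)+u(s'|s,a)$, where $\bar p$ denotes the observed transition probabilities and $u$ is an unknown deviation. The deviations at state $s$ form a block $\uu(s)=(u(s'|s,a))_{(a,s')\in A(s)\times S}$. The vector $\uu=(\uu(s))_{s\in S}$ ranges over $\UU=\prod_{s\in S}\UU(s)$, where
\begin{equation}\label{eq:set}
\UU(s)=\big\{x \;\big|\; B(s)x\leq b(s),\ \ \|M(s)^Tx+m_0(s)\|_2\leq m_1(s)^Tx+m_2(s)\big\}.
\end{equation}
As in \cite{source}, the polyhedral constraints include the equations $\sum_{s'}u(s'|s,a)=0$ and bounds $\underline u\leq u\leq\bar u$ with $\bar p+\underline u\geq0$ and $\bar p+\bar u\leq1$. Hence $\UU$ is compact, and each of its points gives valid transition probabilities.

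Write $P_f(\uu)$ for the transition matrix of $f$ under $\uu$, and $\bar P_f$ for the matrix under $\bar p$. Let $F_f(s)$ be the $|A(s)||S|\times|S|$ matrix whose row $(a,s')$ is $f(s,a)e_{s'}^T$. Then
\begin{equation}\label{eq:row}
e_s^TP_f(\uu)=e_s^T\bar P_f+\uu(s)^TF_f(s).
\end{equation}
Since $P_f(\uu)$ is stochastic,
\begin{equation}\label{eq:Q}
Q_f(\uu):=\big(I-\alpha P_f(\uu)\big)^{-1}=\sum_{t\geq0}\alpha^tP_f(\uu)^t\geq I.
\end{equation}
With the convention $\xi_0=z$, the robust CMDP problem over stationary policies is
\begin{equation}\label{eq:robust}
\min_{z,\,f\in F_S}\ z\qquad\text{s.t.}\qquad
\max_{\uu\in\UU}\ (1-\alpha)\gamma^TQ_f(\uu)d^k_f\leq\xi_k,\quad k=0,\dots,K.
\end{equation}

Our only assumption is strict feasibility, which is Assumption~2 of \cite{source}.

\begin{assumption}\label{as:slater}
For each $s\in S$, some point of $\UU(s)$ satisfies the second-order cone constraint in \eqref{eq:set} strictly.
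\end{assumption}

The polyhedral constraints need not hold strictly at this point. They do have to hold, as Section~\ref{sec:machine} shows. A purely polyhedral set is covered by taking the cone constraint to be $0\leq1$.

Fix a state $s$, and consider the affine functions of the form
\begin{equation}\label{eq:rep}
\begin{gathered}
\varphi(x)=\eta+\beta^T\big(b(s)-B(s)x\big)+\mu^T\big(M(s)^Tx+m_0(s)\big)+\theta\big(m_1(s)^Tx+m_2(s)\big),\\
\text{where}\quad \eta\geq0,\quad\beta\geq0,\quad\|\mu\|_2\leq\theta.
\end{gathered}
\end{equation}
The following lemma is the standard conic Farkas lemma of robust linear optimization \cite{bental}. It concerns only the set \eqref{eq:set} and involves no Markov structure. We include its short proof in Appendix~\ref{app:farkas}.

\begin{lemma}\label{lem:farkas}
A function of the form \eqref{eq:rep} satisfies $\varphi\geq\eta$ on $\UU(s)$. Under Assumption~\ref{as:slater}, every affine function that is nonnegative on $\UU(s)$ has the form \eqref{eq:rep}.
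\end{lemma}

We can now prove Theorem~1 of \cite{source}, without its additional hypothesis that $\gamma(s)>0$ for all $s$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:slater}, problem \eqref{eq:robust} is equivalent to
\begin{subequations}\label{eq:socp}
\begin{align}
&\min_{z,\ f\in F_S,\ \mathfrak d_0,\dots,\mathfrak d_K}\ z\nonumber\\
\textnormal{s.t.}\quad&(1-\alpha)\gamma^T(\varsigma_k-\eta_k)\leq\xi_k,\label{eq:a}\\
&d^k_f(s)+\beta_k(s)^Tb(s)+\mu_k(s)^Tm_0(s)+\theta_k(s)m_2(s)+\eta_k(s)-e_s^T(I-\alpha\bar P_f)\varsigma_k=0,\label{eq:b}\\
&B(s)^T\beta_k(s)-M(s)\mu_k(s)-\theta_k(s)m_1(s)-\alpha F_f(s)\varsigma_k=0,\label{eq:c}\\
&\|\mu_k(s)\|_2\leq\theta_k(s),\quad\beta_k(s)\geq0,\quad\eta_k(s)\geq0,\label{eq:d}
\end{align}
\end{subequations}
where the constraints are imposed for all $s\in S$ and $k=0,\dots,K$, and $\mathfrak d_k=(\beta_k,\theta_k,\mu_k,\eta_k,\varsigma_k)$ with $\eta_k,\varsigma_k\in\mathbb R^S$. More precisely, $(z,f)$ is feasible for \eqref{eq:robust} if and only if it extends to a feasible point of \eqref{eq:socp}. In particular, the two problems have the same optimal value and the same optimal policies.
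\end{theorem}

\begin{proof}
Fix $z$ and $f$. The constraints for different $k$ then share no variables, so we treat one $k$ and omit this index. Put $v(\uu)=Q_f(\uu)d_f$. We must show that \eqref{eq:a}--\eqref{eq:d} have a solution if and only if
\begin{equation}\label{eq:goal}
(1-\alpha)\gamma^Tv(\uu)\leq\xi\qquad\text{for all }\uu\in\UU.
\end{equation}

Given $\varsigma\in\mathbb R^S$, define the affine functions
\[
r_s(x)=e_s^T(I-\alpha\bar P_f)\varsigma-d_f(s)-\alpha x^TF_f(s)\varsigma,\qquad s\in S.
\]
Constraints \eqref{eq:b}--\eqref{eq:d} say exactly that each $r_s$ has the form \eqref{eq:rep} with coefficients $\eta(s)$, $\beta(s)$, $\mu(s)$, $\theta(s)$: the constant terms agree by \eqref{eq:b}, and the linear terms by \eqref{eq:c}. By \eqref{eq:row}, the vector $r(\uu)=\big(r_s(\uu(s))\big)_{s\in S}$ equals $(I-\alpha P_f(\uu))\varsigma-d_f$. Hence
\begin{equation}\label{eq:identity}
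\varsigma-v(\uu)=Q_f(\uu)\,r(\uu).
\end{equation}

Suppose that \eqref{eq:a}--\eqref{eq:d} hold, and let $\uu\in\UU$. Lemma~\ref{lem:farkas} gives $r(\uu)\geq\eta\geq0$. Since $Q_f(\uu)\geq I$, identity \eqref{eq:identity} gives $v(\uu)\leq\varsigma-\eta$. Together with \eqref{eq:a}, this proves \eqref{eq:goal}.

Conversely, suppose that \eqref{eq:goal} holds. Let $\uu^*$ maximize the continuous function $\one^Tv(\uu)$ on the nonempty compact set $\UU$. Take $\varsigma=v(\uu^*)$, so that $r(\uu^*)=0$. Given $s\in S$ and $x\in\UU(s)$, let $\uu\in\UU$ be obtained from $\uu^*$ by exchanging the block $\uu^*(s)$ for $x$. Then $r(\uu)=r_s(x)e_s$, and \eqref{eq:identity} gives
\[
0\leq\one^T\big(v(\uu^*)-v(\uu)\big)=r_s(x)\cdot\one^TQ_f(\uu)e_s.
\]
The last factor is at least $1$ because $Q_f(\uu)\geq I$. Thus $r_s\geq0$ on $\UU(s)$ for every $s$, and Lemma~\ref{lem:farkas} supplies a solution of \eqref{eq:b}--\eqref{eq:d}. Finally, $\varsigma-\eta\leq v(\uu^*)$, so \eqref{eq:a} follows from \eqref{eq:goal} at $\uu^*$.
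\end{proof}

\begin{remark}\label{rem:eta}
The solution constructed above has $\eta=0$, because $0\leq\eta(s)\leq r_s(\uu^*(s))=0$. The $(K+1)|S|$ variables $\eta_k(s)$ can therefore be deleted from \eqref{eq:socp}. Also, the first half of the proof applied to this solution gives $v(\uu)\leq v(\uu^*)$ for all $\uu\in\UU$. So $\varsigma=v(\uu^*)$ is the vector of worst-case costs from the individual states, that is, the robust value function of \cite{wkr}. Appendix~\ref{app:alt} shows that the same proof gives the second reformulation of \cite{source}.
\end{remark}

\section{Two machine problems}\label{sec:machine}

In the first machine replacement experiment of \cite{source}, the machine starts from one fixed state. The hypothesis $\gamma>0$ fails, and the experiment is therefore run with the second reformulation. In that model, $\uu=0$ satisfies the polyhedral constraints, and the cone constraints, when present, are balls of positive radius about $0$. Assumption~\ref{as:slater} thus holds, and Theorem~\ref{thm:main} shows that \eqref{eq:socp} is already exact there.

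Our second model concerns the meaning of strict feasibility. Assumption~\ref{as:slater} is the usual Slater condition, which is what the appeal to strong duality in \cite{source} requires. One could also read the wording there as asking only that the cone constraint, taken alone, have a strictly feasible point. The theorem is false under that reading, even when $\gamma>0$.

To see this, consider a machine that is either faulty (state 1) or working (state 2) and has a single action. Let all observed transition probabilities be $1/2$, and let
\[
\gamma=(\tfrac12,\tfrac12),\qquad K=1,\qquad c=d^1=(1,0),\qquad\xi_1=\tfrac12.
\]
At both states, take
\[
\UU(s)=\big\{x\in[-\tfrac12,\tfrac12]^2\;\big|\;x_1+x_2=0,\ \ \|x+\one\|_2\leq\sqrt2\big\}.
\]
The disc has interior points, but it meets the line $x_1+x_2=0$ only at the origin. Hence $\UU=\{0\}$. For $0\leq\varepsilon\leq\frac12$, let $\uu_\varepsilon$ have both blocks equal to $(\varepsilon,-\varepsilon)$. The expected discounted cost under $\uu_\varepsilon$ is $\frac12+\alpha\varepsilon$. Taking $\varepsilon=0$ shows that \eqref{eq:robust} is feasible.

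Suppose that \eqref{eq:socp} were feasible, and consider its variables for $k=1$. At either state, the last two terms of \eqref{eq:rep}, evaluated at $(\varepsilon,-\varepsilon)$, add up to
\[
(\mu^{(1)}-\mu^{(2)})\,\varepsilon+\big(\mu^{(1)}+\mu^{(2)}+\sqrt2\,\theta\big),
\]
where $\mu^{(1)},\mu^{(2)}$ are the coordinates of $\mu$. By the Cauchy--Schwarz inequality, the second bracket is nonnegative, and it is positive unless $\mu^{(1)}=\mu^{(2)}$. The sum is therefore nonnegative at both states for small $\varepsilon>0$. Since $\uu_\varepsilon$ satisfies the polyhedral constraints, we get $r(\uu_\varepsilon)\geq\eta\geq0$. The matrix $P_f(\uu_\varepsilon)$ is stochastic, so \eqref{eq:Q}, \eqref{eq:identity} and \eqref{eq:a} give $\frac12+\alpha\varepsilon\leq\frac12$, a contradiction. Hence \eqref{eq:socp} is infeasible.

\section{Conclusion}\label{sec:conclusion}

The bilinear constraints in the reformulation of \cite{source} state that one affine function per state is nonnegative on that state's uncertainty set. Identity \eqref{eq:identity} turns this nonnegativity into a bound on the worst-case cost. Applied to an exchange at one state, the same identity shows that the bound is attained. The description of $\UU(s)$ by polyhedral and cone constraints matters only for Lemma~\ref{lem:farkas}. The argument therefore applies to any compact $s$-rectangular set for which the nonnegative affine functions on each factor are known.

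\appendix

\section{Duality at a single state}\label{app:farkas}

We use two textbook facts.
\begin{itemize}
\item \emph{Separation} (Section~2.5.1 of \cite{boyd}). If $C$ and $O$ are disjoint nonempty convex subsets of $\mathbb R^n$, then some nonzero linear functional $L$ satisfies $\sup_C L\leq\inf_O L$.
\item \emph{The affine Farkas lemma} (Corollary~7.1h of \cite{schrijver}). An affine function that is nonnegative on a nonempty polyhedron $\{x\mid Bx\leq b\}$ equals $\eta+\beta^T(b-Bx)$ for some $\eta\geq0$ and $\beta\geq0$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:farkas}]
Omit $s$, and write $X=\{x\mid Bx\leq b\}$ and $\ell(x)=\mu^T(M^Tx+m_0)+\theta(m_1^Tx+m_2)$. If $\|\mu\|_2\leq\theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\ell(x)\geq\theta\big(m_1^Tx+m_2-\|M^Tx+m_0\|_2\big).
\end{equation}
This proves the first assertion.

Now let $\varphi$ be affine and nonnegative on $\UU(s)$. The convex sets
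\[
C=\big\{(M^Tx+m_0,\ m_1^Tx+m_2,\ -\varphi(x))\;\big|\;x\in X\big\},\qquad
O=\big\{(y,t,q)\;\big|\;\|y\|_2<t,\ q>0\big\}
\]
are disjoint. Separate them by a nonzero functional with coefficients $(\mu,\theta,\tau)$. Since $O$ is a cone, this functional has infimum $0$ on $O$. Hence $\|\mu\|_2\leq\theta$, $\tau\geq0$, and $\ell\leq\tau\varphi$ on $X$. If $\tau=0$, then $\theta>0$, and \eqref{eq:cs} makes $\ell$ positive at the point of $X$ given by Assumption~\ref{as:slater}, a contradiction. So we may scale to $\tau=1$. The affine Farkas lemma applied to $\varphi-\ell$ on $X$ now gives \eqref{eq:rep}.
\end{proof}

\section{The second reformulation of \eqref{eq:robust}}\label{app:alt}

Define $P_{\min}(s,s')=\min_{a\in A(s)}\big(\bar p(s'|s,a)+\underline u(s'|s,a)\big)$. For all $f\in F_S$ and $\uu\in\UU$ we have $0\leq P_{\min}\leq P_f(\uu)$. Comparing with \eqref{eq:Q} term by term, we see that $R=(I-\alpha P_{\min})^{-1}=\sum_{t\geq0}\alpha^tP_{\min}^t$ exists and satisfies $0\leq R\leq Q_f(\uu)$. The next result is Theorem~2 of \cite{source}, without its hypothesis $\gamma^TR>0$.

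\begin{theorem}
Theorem~\ref{thm:main} remains true when \eqref{eq:a} is replaced by $(1-\alpha)\gamma^T(\varsigma_k-R\eta_k)\leq\xi_k$.
\end{theorem}

\begin{proof}
In the first half of the proof of Theorem~\ref{thm:main}, $r(\uu)\geq\eta\geq0$ and $Q_f(\uu)\geq R\geq0$ give $v(\uu)\leq\varsigma-R\eta$. In the second half, $R\eta\geq0$ gives $\varsigma-R\eta\leq v(\uu^*)$. Nothing else changes.
\end{proof}

\end{document}
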